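# The Price of Full Symmetry in Quadrature for Arc-Cosine Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully symmetric quadrature rules have been proposed for kernel approximation as a way to save nodes. We ask how many nodes such a rule needs, with arbitrary generators and real weights, to approximate an arc-cosine kernel within $\varepsilon$ on the unit sphere of $\mathbb R^d$. For every order $n\ge1$, the answer is
$$\exp\Big((1+o(1))\sqrt{\tfrac12 d\ln(1/\varepsilon)}\,\ln d\Big)$$
as $d\to\infty$ and $\varepsilon\to0$ with $\varepsilon=d^{-o(1)}$. The reason is a sharp sparsity threshold, valid also for order zero: nodes with $\sqrt{2d\ln(1/\varepsilon)}+O(\sqrt d)$ nonzero coordinates are necessary and sufficient. The upper bound comes from an explicit rule built from discrete Chebyshev polynomials. For the ReLU kernel we show further that the third-degree interpolatory rule, with $2d+1$ nodes, is asymptotically optimal among all fully symmetric rules with $\exp(o(\sqrt d\ln d))$ nodes. Every interpolatory rule of higher fixed degree diverges as $d$ grows, and nonnegative weights raise the cost to $\exp(\Theta(d))$.

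## 1 Introduction

Explicit feature mappings make kernel methods scalable by replacing an integral representation of the kernel with a finite sum [1]. Liu, Huang, Chen and Suykens [2] observed that the Gaussian measure in this representation is invariant under permutations and sign changes of the coordinates. They therefore applied the fully symmetric interpolatory rules of Genz and Keister [3], which they call D-FS, to both the Gaussian and the first-order arc-cosine kernel. These rules have few nodes for their degree, and the nodes are sparse. The arc-cosine integrand is not smooth, however, so a high degree need not mean a small error. This suggests a question: *how many nodes does the best fully symmetric rule need to approximate an arc-cosine kernel?*

Formally, let $\phi_0(t)=(1+\operatorname{sgn}t)/2$ and $\phi_n(t)=\max\{t,0\}^n$ for integers $n\ge1$. The arc-cosine kernel of order $n$ is
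$$k_n(x,y)=\mathbb E_{\omega\sim\mathcal N(0,I_d)}f_{xy}(\omega),\qquad f_{xy}(\omega)=\phi_n(\omega^\top x)\,\phi_n(\omega^\top y).\tag{1}$$
This is half of the kernel as normalized in [4]. A *rule* is a finite sum $Q(f)=\sum_{i=1}^Na_if(\gamma_i)$ with distinct nodes $\gamma_i\in\mathbb R^d$ and nonzero real weights $a_i$. Its error is
$$\operatorname{err}_n(Q)=\sup_{\|x\|_2=\|y\|_2=1}|Q(f_{xy})-k_n(x,y)|.$$
By homogeneity, for all $x,y\neq0$,
$$|Q(f_{xy})-k_n(x,y)|\le\operatorname{err}_n(Q)\,\|x\|_2^n\|y\|_2^n.\tag{2}$$

Our contributions are as follows.

- For the ReLU kernel $k_1$, the third-degree D-FS has error exactly $1/(2\pi)$, while the D-FS of degree $2m+1$ has error $\Omega(d^{m-1})$. A fully symmetric rule needs $\exp(\Omega(\sqrt d\ln d))$ nodes to improve on $1/(2\pi)$ by any fixed amount (Section 3).
- We construct sparse fully symmetric rules and prove an error bound whose constant does not depend on $d$ (Section 4).
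- We prove matching lower bounds. They determine the leading constant of the optimal sparsity for all $n\ge0$, and of the logarithm of the optimal number of nodes for all $n\ge1$ (Section 5).

**Table 1.** Nodes needed for the ReLU kernel at a fixed error $0<\varepsilon<1/(2\pi)$.

| Class of rules | Number of nodes |
|---|---|
| No symmetry [5] | $O(d)$ |
| Fully symmetric, real weights | $\exp(\Theta(\sqrt d\ln d))$ |
| Fully symmetric, nonnegative weights | $\exp(\Theta(d))$ |
| D-FS of a fixed degree | error not attainable for large $d$ |

## 2 Related Works and Preliminaries

We first review earlier results and then collect the tools used in the proofs.

### 2.1 Related Works

Without symmetry, $O(d\varepsilon^{-2}\ln(1/\varepsilon))$ Gaussian samples give $\operatorname{err}_1\le\varepsilon$ with high probability, by [5, Theorem 3.2]. Among quadrature methods, Dao, De Sa and Ré [6] analyze sparse grids for shift-invariant kernels, and Munkhoeva et al. [7] apply randomly rotated rules to arc-cosine kernels. Cloninger, Le Gia and Mhaskar [8] give spectral upper bounds for deterministic rules, including for arc-cosine kernels. For exactness of degree $2m+1$, fully symmetric rules come within a factor $2^{m-1}+o(1)$ of the general lower bound on the number of nodes; see Hinrichs and Novak [9]. By that criterion the symmetry costs at most a constant factor. Harris [10] shows that sparse random features induce additive kernels.

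Our methods come from the polynomial approximation of Boolean functions. Symmetrization is due to Minsky and Papert [11], and we follow Nisan and Szegedy [12] in combining it with Markov's inequality. Linial and Nisan [13] used Chebyshev polynomials to shorten inclusion–exclusion formulas, and our rules are a quadrature version of that idea. The degree needed to approximate the AND function is $\Theta(\sqrt{d\ln(1/\varepsilon)})$ [14], [15]. Wu and Yang [16] solved the associated least-squares problem exactly. Markov inequalities that account for the size of coefficients appear in [17]. The principle that a small symmetric formulation consists of pieces depending on few coordinates is familiar from Yannakakis [18].

### 2.2 Preliminaries: Symmetry, Sparsity and Polynomials

Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive and depend only on $n$, unless a parameter is declared fixed. We write $[d]=\{1,\dots,d\}$, and $1_A$ for the indicator vector of $A\subseteq[d]$. The imaginary unit is $\mathrm i$, and $d\ge2$.

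**Definition 1.** A rule is *fully symmetric* if the signed measure $\sum_ia_i\delta_{\gamma_i}$ is invariant under all permutations and sign changes of the coordinates. It is *$s$-sparse* if every node has at most $s$ nonzero coordinates. We let $N_n(d,\varepsilon)$ be the least number of nodes of a fully symmetric rule with $\operatorname{err}_n\le\varepsilon$. We let $S_n(d,\varepsilon)$ be the least $s$ for which some $s$-sparse rule, symmetric or not, has $\operatorname{err}_n\le\varepsilon$.

**Lemma 1.** *If a fully symmetric rule has a node with exactly $s$ nonzero coordinates, then $N\ge2^s$, and $N\ge\binom dj$ for every $j\le s$.*

*Proof.* The orbit of that node has at least $2^s\binom ds\ge\binom sj\binom ds\ge\binom dj$ points. ∎

**Lemma 2** (Symmetrization [11]). *Let $Q$ be $s$-sparse and $t\in\mathbb R$. There is a polynomial $P_t$ of degree at most $s$ such that, for $a=0,\dots,d-1$, the value $P_t(a)$ is the average of $Q(f_{te_1+1_A,\,e_1})$ over all $A\subseteq\{2,\dots,d\}$ of size $a$.*

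*Proof.* Each node contributes a function of at most $s$ bits of $1_A$, hence a multilinear polynomial of degree at most $s$. A monomial of degree $j$ has average $\binom aj/\binom{d-1}j$. ∎

**Lemma 3** ([16, Lemma 1]). *Let $T_D(j)=\prod_{i=1}^j\frac{D+i}{D+1-i}$. For integers $1\le m<D$,*
$$\min\Big\{\sum_{k=1}^Dp(k)^2:\ \deg p\le m,\ p(0)=1\Big\}=\frac1{T_D(m+1)-1}.$$

The $i$-th factor of $T_D$ is $(1+u)/(1-u)$ with $u=(2i-1)/(2D+1)$. Its logarithm lies between $2u$ and $2u+u^3$ when $u\le1/2$. Therefore
$$\frac{j^2}{D+1/2}\le\ln T_D(j)\le\frac{j^2}D+\frac{j^4}{D^3}\qquad(j\le D/2).\tag{3}$$

We also use the Fejér kernel as a damping factor. With $\ell=\lceil2\sqrt d\rceil$, the formula $w(d\sin^2\theta)=\big(\frac{\sin\ell\theta}{\ell\sin\theta}\big)^2$ defines a polynomial $w$ such that
$$\deg w\le2\sqrt d,\qquad w(0)=1,\qquad0\le w(k)\le\frac1{4k}\quad(k\in[d]).\tag{4}$$

**What is new.** To our knowledge, no matching bounds on $S_n$ or $N_n$ were known. The Boolean results control a polynomial at finitely many points. The main work here is to turn this into control of the kernel at all real inputs, and conversely, without losing any factor that depends on $d$.

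## 3 Limits of Small Rules for the ReLU Kernel

Let $Q^{(m,d)}$ be the D-FS of degree $2m+1$, with generators $0=\lambda_0,\lambda_1,\dots,\lambda_m$. We need two facts from its definition [2], [3]. The rule is $m$-sparse. Its nodes with exactly $m$ nonzero coordinates are those whose nonzero entries are $\pm\lambda_1$, and each has weight $(2\lambda_1^2)^{-m}$.

**Theorem 1** (Interpolatory rules). *We have $\operatorname{err}_1(Q^{(1,d)})=1/(2\pi)$. For $m\ge2$ and $d\ge2m$,*
$$\operatorname{err}_1(Q^{(m,d)})\ge\frac1{4m}\Big(\frac{\lfloor d/(2m)\rfloor}{\lambda_1^2}\Big)^{m-1}.$$

*Proof.* See Appendix A.1. ∎

**Remark.** Take the fifth-degree rule with $\lambda_1=\sqrt3$, and let $x,y$ be the normalized indicators of disjoint sets of size $a$. The rule returns $a/12$, while the kernel equals $1/(2\pi)$. This worst-case statement does not contradict the experiments in [2], which average the error over particular datasets.

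Other generators and weights do not help until the rule is very large. We measure cancellation among the weights by $\kappa(Q)=\frac1d\sum_i|a_i|\,\|\gamma_i\|_2^2$. The corresponding quantity for the Gaussian measure is $1$.

**Theorem 2** (Improving on the third-degree rule). *Let $Q$ be fully symmetric and $s$-sparse, with $\operatorname{err}_1(Q)\le(1-\eta)/(2\pi)$ for some $0<\eta\le1$. Then*
$$s\ge\eta\sqrt{(d-1)/20}\qquad\text{and}\qquad s\ln(e+\kappa(Q))\ge c\,\eta^2d.$$

*Proof.* See Appendix A.2. ∎

By Lemma 1, the first inequality forces $\ln N=\Omega(\sqrt d\ln d)$ for fixed $\eta$. Together with Theorem 1, this gives the following.

**Corollary 1.** *If $N\ge2d+1$ and $\ln N=o(\sqrt d\ln d)$, then the infimum of $\operatorname{err}_1$ over fully symmetric rules with at most $N$ nodes tends to $1/(2\pi)$.*

## 4 Chebyshev Rules and Their Properties

We now give up polynomial exactness and choose the weights so as to approximate the characteristic function on all of $\mathbb R^d$.

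### 4.1 Formulation

Let $g,g'$ be independent standard Gaussians. For an integer $J\ge1$, put
$$\operatorname{rd}(t)=\operatorname{sgn}(t)\min\{\lfloor J|t|\rfloor/J,\ J\},\qquad\xi^{(J)}=\frac{\operatorname{rd}(g)+\operatorname{rd}(g')}{\sqrt2}.$$
The variable $\xi^{(J)}$ takes at most $4J^2$ nonzero values. Let $\xi$ be either $\xi^{(J)}$ or $g$. In both cases $\xi$ is symmetric, its even moments are at most those of $g$, and its characteristic function is nonnegative. Thus
$$h(t):=1-\mathbb E\cos(t\xi)\in[0,1].$$

Take independent copies $\xi_i$ of $\xi$, and for $A\subseteq[d]$ let $U_A(f)=\mathbb Ef(\sum_{i\in A}\xi_ie_i)$. Let $1\le s\le d$, and let $p$ be a polynomial of degree at most $s$ with $p(0)=1$. Define
$$Q_{p,\xi}=\sum_{|A|\le s}c_{|A|}U_A,\qquad c_j=\sum_{i=0}^j(-1)^{j-i}\binom ji p(d-i).\tag{5}$$
For $\xi=\xi^{(J)}$ this is an explicit, fully symmetric, $s$-sparse rule.

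To explain the coefficients, let $Z_z$ count the successes in independent trials with probabilities $h(z_1),\dots,h(z_d)$. Newton's formula gives $p(k)=\sum_jc_j\binom{d-k}j$. Also, $\mathbb E\binom{d-Z_z}j=\sum_{|A|=j}\prod_{i\in A}(1-h(z_i))$. Hence $Q_{p,\xi}(e^{\mathrm i\omega^\top z})=\mathbb E\,p(Z_z)$, whereas $U_{[d]}(e^{\mathrm i\omega^\top z})=\mathbb P(Z_z=0)$. Subtracting,
$$\mathcal E(z):=(Q_{p,\xi}-U_{[d]})(e^{\mathrm i\omega^\top z})=\mathbb E\big[p(Z_z)\,1\{Z_z\ge1\}\big].\tag{6}$$
So $p$ should be small on $[d]$. We will take it to be the minimizer in Lemma 3, which is a combination of discrete Chebyshev polynomials, multiplied by a fixed power of $w$.

### 4.2 Approximation Properties

**Theorem 3** (Dimension-free error bound). *Suppose that $0<\delta\le1$ and $|p(k)|\le\delta k^{-2n-2}$ for all $k\in[d]$.*

*(i) If $n\ge1$, then $Q_{p,\xi^{(J)}}$ has $\operatorname{err}_n\le C(\delta+1/J)$ and at most $(4eJ^2d/s)^s$ nodes.*

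*(ii) If $n=0$, there is a fully symmetric $s$-sparse rule with $\operatorname{err}_0\le C\delta$ and at most $Cs^2\delta^{-2}(2d)^s(2ed/s)^{2s}$ nodes.*

*Proof.* See Appendix B. ∎

**Remark.** The Gaussian kernel at bounded distances is much easier. For $p(k)=\prod_{j=1}^s(1-k/j)$ we have $|p(k)|\le\binom k{s+1}$ on $[d]$, so (6) gives $|\mathcal E(z)|\le(\|z\|_2^2/2)^{s+1}/(s+1)!$. A sparsity independent of $d$ then suffices. Arc-cosine kernels involve arbitrarily large frequencies $z$.

## 5 Optimal Sparsity and Number of Nodes

The rules of Section 4 are optimal. In the next two theorems $L=\ln(1/\varepsilon)$, we assume $1\le L\le\sqrt d$, and $d$ exceeds a constant depending only on $n$.

**Theorem 4** (Sparsity). *For every $n\ge0$,*
$$S_n(d,\varepsilon)=\sqrt{2dL}+O(\sqrt d).$$

*Proof.* See Appendices C.1 and C.2. ∎

**Theorem 5** (Number of nodes). *For every $n\ge1$,*
$$\ln N_n(d,\varepsilon)=\sqrt{dL/2}\,\ln d+O\big(\sqrt d\,(\ln d+L^{3/2})\big).$$
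*For $n=0$ the same lower bound holds, and the upper bound holds with the main term multiplied by $4$.*

*Proof.* See Appendix C.3. ∎

The error term is negligible when $L\to\infty$ and $L=o(\ln d)$, which gives the formula in the abstract.

**Corollary 2.** *Fix $0<\varepsilon<1/(2\pi)$. Then $\ln N_1(d,\varepsilon)=\Theta(\sqrt d\ln d)$. If the weights must be nonnegative, the least number of nodes is $\exp(\Theta(d))$.*

*Proof.* The first claim follows from Theorems 2 and 5 and Lemma 1. For nonnegative weights, symmetry gives $\kappa(Q)=2Q(f_{e_1e_1})\le1+2\varepsilon$. Theorem 2 then yields a node with $\Omega(d)$ nonzero coordinates, and Lemma 1 applies. Conversely, the product rule $U_{[d]}$ with $\xi=\xi^{(J)}$ has at most $(4J^2+1)^d$ nodes, and its error is at most $C/J$ by (9) below. ∎

**Remark.** The lower bound in Theorem 4 also applies to random $s$-sparse rules with $\mathbb E|Q(f_{xy})-k_n(x,y)|\le\varepsilon$ for each pair of unit vectors. Indeed, one can take expectations of the polynomials in Lemma 2. Randomizing weights or generators therefore does not help. The stochastic rules of [2] avoid the bound through their dense Gaussian samples, and those of [7] through their random rotations.

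## 6 Conclusion

For the ReLU kernel at a fixed error below $1/(2\pi)$, full symmetry raises the number of nodes from $O(d)$ to $\exp(\Theta(\sqrt d\ln d))$. At smaller orders of $\ln N$, the third-degree interpolatory rule is asymptotically the best choice. At that order, signed rules with Chebyshev coefficients attain the optimal leading constant for every $n\ge1$. For $n=0$ we determine the optimal sparsity, but the constant in the logarithm of the node count only up to a factor $4$.

---

Appendix A proves the results of Section 3. Appendix B analyzes the rules (5), and Appendix C establishes their optimality.

## Appendix A: Limits of Small Rules

### A.1 Proof of Theorem 1

*Third degree.* Let $x,y$ be unit vectors and $\rho=x^\top y$. Direct evaluation of the rule, and the closed form of $k_1$ in [4], give
$$Q^{(1,d)}(f_{xy})=\tfrac14\Big(\rho+\sum_i|x_iy_i|\Big),\qquad k_1(x,y)=\tfrac14(\rho+F(\rho)),$$
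where $F(\rho)=\frac2\pi(\sqrt{1-\rho^2}+\rho\arcsin\rho)$. Since $F'=\frac2\pi\arcsin$, we have $\frac2\pi\le F(\rho)\le\frac2\pi+|\rho|$. Also $|\rho|\le\sum_i|x_iy_i|\le1$. The error is therefore at most $\frac14\max\{\frac2\pi,1-\frac2\pi\}=\frac1{2\pi}$, with equality at $x=e_1$, $y=e_2$.

*Higher degrees.* Let $P(a)=Q^{(m,d)}(f_{1_A1_B})$ for disjoint sets $A,B$ of size $a$. Group the nodes by their supports. There are $\binom ai\binom aj\binom{d-2a}l$ supports with $i$ elements in $A$, $j$ in $B$ and $l$ elsewhere. The contribution of each depends only on $(i,j,l)$, so $P$ is a polynomial of degree at most $m$.

When $i+j+l=m$, that contribution is $\lambda_1^{2-2m}r_ir_j$, where $r_i$ is the expected positive part of a sum of $i$ independent signs. The coefficient $b$ of $a^m$ in $P$ is thus $\lambda_1^{2-2m}$ times the coefficient of $t^m$ in $(e^{-t}\sum_ir_it^i/i!)^2$. From $r_i=\frac1\pi\int_0^\infty(1-\cos^iu)u^{-2}du$ we obtain
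$$e^{-t}\sum_{i\ge0}\frac{r_it^i}{i!}=\sum_{i\ge1}(-1)^{i-1}\frac{\mu_it^i}{i!},\qquad\mu_i=\frac1\pi\int_0^\infty\frac{(1-\cos u)^i}{u^2}\,du.$$
The sequence $\mu_i$ is log-convex and $\mu_1=\mu_2=\frac12$, so $\mu_i\ge\frac12$ for all $i$. All terms in the coefficient of $t^m$ have the same sign. Hence
$$m!\,|b|\ge\lambda_1^{2-2m}(2^m-2)/4.$$

Let $q=\lfloor d/(2m)\rfloor$ and $\varepsilon=\operatorname{err}_1(Q^{(m,d)})$. By (2), $|P(a)-a/(2\pi)|\le\varepsilon a$ for integers $0\le a\le mq$. The $m$-th difference with step $q$ removes the linear term, so
$$m!\,|b|\,q^m\le\varepsilon\sum_{j=0}^m\binom mj jq=\varepsilon\,qm2^{m-1}.$$
Since $2^m-2\ge2^{m-1}$, the claim follows. ∎

### A.2 Proof of Theorem 2

We use Markov's inequality in the following form. If a polynomial of degree $q$ maps an interval of length $r$ into an interval of length $v$, then its derivative there is at most $q^2v/r$ in absolute value.

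Put $D=d-1$ and $P=2\pi P_0$, with $P_0$ from Lemma 2. Since $k_1(1_A,e_1)=\sqrt{|A|}/(2\pi)$ for $1\notin A$, inequality (2) gives
$$\eta\sqrt a\le P(a)\le2\sqrt a\qquad(a=0,\dots,D).\tag{7}$$

*First inequality.* The polynomial $P(a)^2/a$ has degree at most $2s$. It vanishes at $0$, is at least $\eta^2$ at $1$, and lies in $[0,4]$ at $0,\dots,D$. Let $\Lambda\ge\eta^2$ be the maximum absolute value of its derivative on $[0,D]$. Its range on $[0,D]$ has length at most $4+\Lambda$. Markov's inequality gives $4s^2/D\ge\Lambda/(4+\Lambda)\ge\eta^2/5$.

*Second inequality.* Let $\lambda=\ln(e+\kappa)$ with $\kappa=\kappa(Q)$. The claim is trivial if $s\ge d$, and it follows from the first inequality if $\lambda\ge s$. So we may assume that $r:=\lambda/s\in[1/D,1]$. Define the polynomials
$$B(\theta)=\sum_{a=0}^D\binom Da\theta^a(1-\theta)^{D-a}P(a),\qquad R(\theta)=\frac{B(\theta)^2}{D\theta}.$$
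By (7) and Jensen's inequality, $R(0)=0$ and $0\le R\le4$ on $[0,1]$. Also $B(1/D)\ge\eta(1-1/e)$, so $R(1/D)\ge\eta^2/4$.

Let $A_i$ be the support of $\gamma_i$ with the index $1$ removed. Then
$$B(\theta)=2\pi\sum_ia_i\phi_1(\gamma_{i1})\sum_{A\subseteq A_i}\theta^{|A|}(1-\theta)^{|A_i|-|A|}\phi_1(\gamma_i^\top1_A).$$
For complex $\theta$, the bound $\phi_1(\gamma_i^\top1_A)\le\sum_{j\in A}|\gamma_{ij}|$ shows that the inner sum has modulus at most $\|\gamma_i\|_1|\theta|e^{2s|\theta|}$. By symmetry,
$$\sum_i|a_i||\gamma_{i1}|\|\gamma_i\|_1=\frac1d\sum_i|a_i|\|\gamma_i\|_1^2\le s\kappa.$$
Hence $|R(\theta)|\le4\pi^2\kappa^2e^{5s|\theta|}$. On the circle $|\theta|=2r$ this is at most $40e^{12\lambda}$.

The $j$-th Taylor coefficient of $R$ is therefore at most $40e^{12\lambda}(2r)^{-j}$ in modulus. Truncate $R$ at degree $q=\lceil C\lambda\rceil$, with $C$ so large that on $[0,r]$ the remainder is at most $1$ and its derivative is at most $1/r$. Markov's inequality for the truncation gives $|R'|\le7q^2/r\le Cs\lambda$ on $[0,r]$. Thus $\eta^2/4\le R(1/D)\le Cs\lambda/D$. ∎

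## Appendix B: Proof of Theorem 3

### B.1 The Characteristic Function

Let $M=2n+2$ and $\tilde p(k)=p(k)1\{k\ge1\}$. For $u\in[0,1]^d$, let $G(u)=\mathbb E\tilde p(Z)$, where $Z$ is a sum of independent Bernoulli variables with means $u_i$. The function $G$ is affine in each variable. By (6), $\mathcal E(z)=G(h(z))$, with $h$ applied coordinatewise. Put $H(z)=\sum_ih(z_i)$, and write $\partial_A$ for the mixed derivative in the variables indexed by $A$.

**Lemma 4.** *For $|A|\le M$,*
$$|\partial_AG(u)|\le C\delta\Big(1+\sum_iu_i\Big)^{-M}.\tag{8}$$
*Moreover, $|\partial_{v_1}\cdots\partial_{v_q}\mathcal E(z)|\le C\delta$ for all $z\in\mathbb R^d$, all $0\le q\le M$ and all unit vectors $v_1,\dots,v_q$.*

*Proof.* The derivative $\partial_AG$ is the expected $|A|$-th forward difference of $\tilde p$ at $Z'$, the number of successes outside $A$. Its modulus is thus at most $C\delta\,\mathbb E(1+Z')^{-M}$. The mean $\mu$ of $Z'$ is at least $\sum_iu_i-M$, and Chernoff's inequality gives $\mathbb E(1+Z')^{-M}\le(1+\mu/2)^{-M}+e^{-\mu/8}$. This proves (8).

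By the chain rule,
$$\partial_{v_1}\cdots\partial_{v_q}\mathcal E(z)=\sum_{\mathcal P}\sum_{(i_B)}\partial_{\{i_B:B\in\mathcal P\}}G(h(z))\prod_{B\in\mathcal P}\Big(h^{(|B|)}(z_{i_B})\prod_{l\in B}v_{l,i_B}\Big).$$
Here $\mathcal P$ ranges over the partitions of $[q]$, and $(i_B)$ over the assignments of distinct coordinates to the blocks. Take absolute values, apply (8), and drop the requirement of distinctness. The inner sum then factors over the blocks.

A block of size at least two contributes at most $C$, because $|h^{(|B|)}|\le\mathbb E|\xi|^{|B|}$ and $\sum_i\prod_{l\in B}|v_{l,i}|\le1$. For a singleton, we use $h'(t)^2\le\mathbb E\xi^2\,\mathbb E\sin^2(t\xi)\le2h(t)$. By Cauchy–Schwarz it contributes at most $\sqrt{2H(z)}$. The total is at most $C\delta(1+H(z))^{q/2-M}\le C\delta$. ∎

### B.2 Orders $n\ge1$

Let $\xi=\xi^{(J)}$. The function $\phi_n(t)/(1+\mathrm it)^{n+1}$ belongs to the Sobolev space $H^1(\mathbb R)$. It therefore equals $\int\psi(a)e^{\mathrm iat}da$ for some $\psi\in L^1(\mathbb R)$, and so
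$$\phi_n(t)=\int\psi(a)\,(1+\partial_a)^{n+1}e^{\mathrm iat}\,da.$$
For unit vectors $x,y$, this gives
$$(Q_{p,\xi}-U_{[d]})(f_{xy})=\iint\psi(a)\psi(b)\,(1+\partial_a)^{n+1}(1+\partial_b)^{n+1}\mathcal E(ax+by)\,da\,db.$$
By Lemma 4 the modulus of this expression is at most $C\delta$.

It remains to compare $U_{[d]}$ with the Gaussian integral. Couple $\omega_i=(g_i+g_i')/\sqrt2$ with $\tilde\omega_i=(\operatorname{rd}(g_i)+\operatorname{rd}(g_i'))/\sqrt2$. The differences are independent and centered, and $|g-\operatorname{rd}(g)|\le(1+g^2)/J$. Hence $\mathbb E((\omega-\tilde\omega)^\top x)^2\le6/J^2$ for every unit $x$. Expanding the powers shows that the even moments of $\tilde\omega^\top x$ are at most those of $g$. We also have
$$|\phi_n(u)\phi_n(v)-\phi_n(u')\phi_n(v')|\le n\max\{|u|,|v|,|u'|,|v'|\}^{2n-1}(|u-u'|+|v-v'|).$$
Cauchy–Schwarz now yields
$$\operatorname{err}_n(U_{[d]})\le C/J.\tag{9}$$
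Finally, the number of nodes is at most $\sum_{j\le s}\binom dj(4J^2)^j\le(4eJ^2d/s)^s$. This proves part (i). ∎

### B.3 Order Zero

Take $\xi=g$. Then $h(t)=1-e^{-t^2/2}$, and $U_{[d]}$ is the Gaussian integral. We first bound the error of the functional $Q_{p,g}$ and then replace it with a finite rule.

*Step 1: Fourier representation.* The signed measure $Q_{p,g}-U_{[d]}$ is even and has total mass zero. The integrals $\frac2\pi\int_0^T\frac{\sin at}a\,da$ converge boundedly to $\operatorname{sgn}t$ as $T\to\infty$. Writing $z^\pm=ax\pm by$, we obtain
$$|Q_{p,g}(f_{xy})-k_0(x,y)|\le\frac1{2\pi^2}\int_0^\infty\!\!\int_0^\infty|\mathcal E(z^+)-\mathcal E(z^-)|\,\frac{da\,db}{ab}.\tag{10}$$
Put $H_*=\min\{H(z^+),H(z^-)\}$ and $\Delta=\sum_i|h(z_i^+)-h(z_i^-)|$. Apply (8) with $|A|\le1$ on the segment from $h(z^+)$ to $h(z^-)$. This gives
$$|\mathcal E(z^+)-\mathcal E(z^-)|\le C\delta(1+H_*)^{-2}\min\{1,\Delta\}.$$
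We claim that, for every $\tau\ge1$,
$$\iint_{H_*\le\tau}\min\{1,\Delta\}\,\frac{da\,db}{ab}\le C\tau.\tag{11}$$
Summing over dyadic ranges of $H_*$ then bounds (10) by $C\delta$.

To prove (11), define for $j=2,3$ the possibly infinite numbers
$$\alpha_j=\sup\{a\ge0:H(ax)\le j^2\tau\},\qquad\beta_j=\sup\{b\ge0:H(by)\le j^2\tau\}.$$
Note that $H$ is nondecreasing along rays from the origin.

*Step 2: the rectangle $a\le\alpha_3$, $b\le\beta_3$.* We have $h(u+v)-h(u-v)=2e^{-(u^2+v^2)/2}\sinh(uv)$. A coordinate with $x_iy_i=0$ contributes nothing to $\iint\Delta\,\frac{da\,db}{ab}$. Any other coordinate contributes $\Gamma(\alpha_3|x_i|,\beta_3|y_i|)$, where
$$\Gamma(U,V)=\int_0^U\!\!\int_0^V2e^{-(u^2+v^2)/2}\frac{\sinh(uv)}{uv}\,dv\,du=\sum_{j\ge0}\frac{2m_j(U)m_j(V)}{(2j+1)!}$$
and $m_j(U)=\int_0^Uu^{2j}e^{-u^2/2}du$. The series shows that $2\Gamma(U,V)\le\Gamma(U,U)+\Gamma(V,V)$ and that $\Gamma(\infty,\infty)=\pi\arcsin1=\pi^2/2$. The integrand is at most $2$, so
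$$\Gamma(U,U)\le\min\{2U^2,\pi^2/2\}\le Ch(U).$$
The rectangle therefore contributes at most $C(H(\alpha_3x)+H(\beta_3y))\le C\tau$. Infinite endpoints are handled by monotone limits.

*Step 3: outside the rectangle.* The function $\sqrt H$ is even and subadditive, since $2H(z-z')=\sum_i\mathbb E|e^{\mathrm igz_i}-e^{\mathrm igz_i'}|^2$. Fix a sign, and let $E$ be the set of $(a,b)$ outside the rectangle with $H(ax\pm by)\le\tau$. We may assume that $E$ is nonempty.

On $E$, one of $\sqrt{H(ax)}$ and $\sqrt{H(by)}$ exceeds $3\sqrt\tau$, so both exceed $2\sqrt\tau$. Hence $a>\alpha_2$ and $b>\beta_2$, and both thresholds are finite. If $(a,b)$ and $(a,b')$ lie in $E$, then $H((b-b')y)\le4\tau$, so $|b-b'|\le\beta_2$. Thus each vertical section of $E$ has measure at most $\beta_2$. Likewise, each horizontal section has measure at most $\alpha_2$. By Cauchy–Schwarz,
$$\Big(\iint_E\frac{da\,db}{ab}\Big)^2\le\iint_E\frac{da\,db}{a^2}\iint_E\frac{da\,db}{b^2}\le\frac{\beta_2}{\alpha_2}\cdot\frac{\alpha_2}{\beta_2}=1.$$
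This proves (11).

*Step 4: discretization.* Since $|p|\le1$ on $\{0,\dots,d\}$, we have $|c_j|\le2^j$. Hence $\sum_{|A|\le s}|c_{|A|}|\le W:=(2ed/s)^s$.

On $\mathbb R^j$, each $f_{xy}$ is an average of four indicators of intersections of two open or closed halfspaces, possibly degenerate. These sets have VC dimension $O(j)$. On a class of VC dimension $v$, the empirical measure of $q$ samples has expected uniform error at most $C\sqrt{v/q}$ [19, Section 8.3]. So some rule with at most $CjW^2/\delta^2$ nodes integrates every $f_{xy}$ on $\mathbb R^j$ within $\delta/W$. Averaging it over the $2^jj!$ signed permutations preserves this bound.

In (5), replace $U_A$ by this symmetric rule whenever $|A|=j\ge1$. The result is fully symmetric and $s$-sparse, and the error increases by at most $\delta$. Its number of nodes is at most
$$1+\sum_{j=1}^s\binom dj2^jj!\cdot CjW^2/\delta^2\le Cs^2(2d)^sW^2/\delta^2.$$
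This proves part (ii). ∎

## Appendix C: Proofs of Theorems 4 and 5

### C.1 Upper Bound on the Sparsity

Let $m=\lceil\sqrt{2dL}\rceil$, and let $p_*$ be the minimizer in Lemma 3 with $D=d$. For large $d$, (3) gives $\ln T_d(m+1)\ge2L-\frac12$. Since $L\ge1$, it follows that $T_d(m+1)-1\ge e^{2L}/4$. Thus $|p_*(k)|\le2\varepsilon$ on $[d]$.

For an integer $K\ge2n+2$, put
$$p=p_*w^K,\qquad\delta=2\cdot4^{-K}\varepsilon,\qquad J=\lceil1/\delta\rceil.$$
By (4), $|p(k)|\le\delta k^{-2n-2}$ on $[d]$, and the degree of $p$ is at most
$$s:=m+\lceil2K\sqrt d\rceil.\tag{12}$$
Choose $K$, depending only on $n$, so large that the error bound in Theorem 3 is at most $\varepsilon$. For large $d$ we have $s\le d$, so the theorem applies. Hence $S_n(d,\varepsilon)\le s=\sqrt{2dL}+O(\sqrt d)$. ∎

### C.2 Lower Bound on the Sparsity

For bounded $L$ the claim is trivial, so we assume that $L$ exceeds a large constant. Let $Q$ be $s$-sparse with $\operatorname{err}_n(Q)\le\varepsilon$, and put $D=d-1$. For $A\subseteq\{2,\dots,d\}$ of size $a$, define
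$$F_a(t)=k_n(te_1+1_A,e_1)=\mathbb E\big[\phi_n(g)\,\phi_n(tg+\sqrt a\,g')\big].$$
The function $F_0$ is singular at $t=0$, while all the others are analytic there. A high-order difference in $t$ will separate the two cases.

For $t\ne0$ we have $F_0(t)=\phi_n(t)\,\mathbb E\phi_n(g)^2$, and $\mathbb E\phi_n(g)^2\ge\frac12$. For $a\ge1$ we have $F_a(t)=a^{n/2}F_1(t/\sqrt a)$, where
$$F_1(t)=\frac1{2\pi}\int_0^\infty\!\!\int_0^\infty u^nv^ne^{-(u^2+(v-tu)^2)/2}\,du\,dv.$$
For complex $|t|\le\frac14$, the real part of $u^2+(v-tu)^2$ is at least $(u^2+v^2)/2$. So $F_a$ is holomorphic on that disc and bounded there by $Ca^{n/2}$. Cauchy's estimate gives
$$|F_a^{(r)}(t)|\le Ca^{n/2}(8r)^r\qquad(a\ge1,\ r\ge1,\ |t|\le\tfrac18).\tag{13}$$

Set $r=\lceil\sqrt L\rceil$, $b=e^{-r}/(8r)$ and $t_j=(\frac12-j)b$. Define
$$\mathcal DF=\sum_{j=0}^r(-1)^j\binom rjF(t_j).$$
Only $t_0$ is positive, and no $t_j$ is zero. Hence
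$$\sigma:=\mathcal DF_0\ge\tfrac12(b/2)^n\ge e^{-C\sqrt L}.$$
For $a\ge1$, (13) gives $|\mathcal DF_a|\le Ca^{n/2}(8rb)^r=Ca^{n/2}e^{-r^2}\le Ca^{n/2}\varepsilon$.

With $P_t$ from Lemma 2, let $P=\sum_j(-1)^j\binom rjP_{t_j}$. This polynomial has degree at most $s$. By (2), $|P_{t_j}(a)-F_a(t_j)|\le\varepsilon(1+a)^{n/2}$ for $a=0,\dots,D$. Therefore
$$|P(0)-\sigma|\le2^r\varepsilon,\qquad|P(a)|\le C2^r\varepsilon a^{n/2}\quad(a\in[D]).$$
For large $L$, the first inequality gives $P(0)\ge\sigma/2$.

Now let $p=w^{n+1}P/P(0)$. It has $p(0)=1$ and degree at most $m:=s+\lceil2(n+1)\sqrt d\rceil$. By (4), $|p(a)|\le e^{-L+C\sqrt L}/a$ on $[D]$, so
$$\sum_{a=1}^Dp(a)^2\le e^{-2L+C\sqrt L}.$$

If $m+1\ge\sqrt{2dL}$, we are done. Otherwise $m+1\le\sqrt2\,d^{3/4}$, and Lemma 3 with (3) bounds the same sum from below by $\exp(-(m+1)^2/d-C)$. It follows that $(m+1)^2\ge d(2L-C\sqrt L)$. Hence $s\ge\sqrt{2dL}-C\sqrt d$, which completes the proof of Theorem 4. ∎

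### C.3 Proof of Theorem 5

Let $S=S_n(d,\varepsilon)$. Every rule with error at most $\varepsilon$ has a node with at least $S$ nonzero coordinates, unless $S=0$, in which case the lower bound is immediate. By Theorem 4, $S\le C\sqrt{dL}$. Lemma 1 then gives
$$\ln N_n(d,\varepsilon)\ge S\ln\frac dS\ge\frac S2\ln d-C\sqrt d\,L^{3/2}.$$
Substituting $S\ge\sqrt{2dL}-C\sqrt d$ proves the lower bound for all $n\ge0$.

For the upper bound, use the parameters of Appendix C.1. They satisfy $s\ge\sqrt d$ and $\ln J=O(L)$. For $n\ge1$, Theorem 3(i) gives
$$\ln N_n(d,\varepsilon)\le s\ln(4eJ^2d/s)\le\frac s2\ln d+O(sL).$$
For $n=0$, Theorem 3(ii) gives $\ln N_0(d,\varepsilon)\le2s\ln d+O(s+L)$. Substituting (12) completes the proof. ∎
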